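\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Universal Approximation Theorem on Bounded Sets by Group CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal approximation theorems for maps between function spaces usually assume that the inputs lie in a compact set. For non-compact groups this assumption conflicts with the symmetry: no compact set contains all translates of a nonzero square-integrable function. This paper determines the maps that group convolutional neural networks (CNNs) approximate uniformly on a whole ball of a Hilbert space. For any group action whose matrix coefficients vanish at infinity, and any invariant Banach norm on the outputs, they are exactly the maps that have a nonlinear profile decomposition in the sense of concentration compactness. Two layers suffice. Sharing weights over a closed subgroup is enough if the subgroup is cocompact, and otherwise does no better than the zero map. As applications, two-layer group CNNs approximate the solution operators of critical Schr\"odinger and wave equations for all time, uniformly over all incoming states of bounded mass or energy. The same holds for the Navier--Stokes equations on every ball of $\dot H^{1/2}$ on which they are globally solvable.
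\end{abstract}

\section{Introduction}

The classical universal approximation theorem concerns continuous functions on compact sets \cite{Cy}. In finite dimension every closed ball is compact, so the theorem covers all inputs of a given size. In infinite dimension compactness is a much stronger assumption. The members of a compact subset of $L^2(\R^d)$ lie, up to a small error, in one bounded region of space and in one bounded range of frequencies. A bound on energy implies neither property.

The assumption is especially restrictive for convolutional neural networks (CNNs). Their purpose is to process a pattern in the same way wherever it occurs, and group CNNs \cite{CW} extend this to scales and other symmetries. Their natural input sets are therefore invariant sets, such as the ball of all signals of bounded energy. Such a ball contains every translate of a pattern. It also contains signals made of many patterns at arbitrary mutual distances, and signals spread thinly over large regions. It is not compact even after taking the quotient by the group.

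We ask which maps a group CNN with finitely many channels can approximate uniformly on such a ball. The answer is a notion from nonlinear partial differential equations. Along a subsequence, every bounded sequence splits into fixed \emph{profiles}, moved apart by the group, and a remainder that no filter detects. We call a map \emph{decoupling} if it asymptotically acts on each profile separately and ignores the remainder. Our main theorem states that
\[
F\text{ is a uniform limit of group CNNs on the ball}
\quad\Longleftrightarrow\quad
F\text{ is decoupling}.
\]
For a non-compact group, no nonzero decoupling map can be approximated by networks that read finitely many linear measurements of the input. Thus, on bounded sets, weight sharing decides whether a finite approximator exists at all.

\subsection{Related Works}

\textbf{Universal approximation for equivariant maps.}
Yarotsky \cite{Ya} studied limits of convolutional models for translations and for $\mathrm{SE}(2)$. Our starting point is the work of Kumagai and Sannai \cite{KS}, who treat non-compact groups and infinite-dimensional spaces in a common framework. They approximate a \emph{generator} of the target by a fully-connected neural network (FNN), and convert this FNN into a CNN. Their approximation statements concern compact input sets and the supremum norm on outputs. Conversion, however, evaluates the generator at all translates of the input, and this leads to the invariant sets studied here. We keep their two-step scheme. We need a different kind of generator, and our proofs do not use their theorems.

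\textbf{Approximation of operators.}
The standard uniform approximation theorems for neural operators also assume compact input sets \cite{CC,Ko,LLS}. The survey \cite[Section 6.1]{SWZ} records the obstruction that non-compact sets present to linear encoders. Bounded sets can be handled when the target is continuous for a weaker topology that makes them compact \cite{CST}. The closest results of this kind are the theorems on fading memory \cite{BC} and myopic maps \cite{SX}. They combine such a topology with translation equivariance and approximate the output one position at a time. This controls the supremum norm. It does not control integral norms or sum pooling, where errors accumulate over an infinite volume. For the linear Sobolev embeddings, uniform approximation on balls is provided by nonlinear wavelet approximation, which was used in \cite{BCK} to derive profile decompositions.

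\textbf{Concentration compactness.}
Profile decompositions developed from the work of Lions \cite{Li}, Solimini \cite{So} and G\'erard \cite{Ge}. The Hilbert space version is due to Schindler and Tintarev \cite{ST}. Bahouri and G\'erard \cite{BG} showed that the critical wave equation evolves the profiles independently. Such \emph{nonlinear profile decompositions} were later proved for the Navier--Stokes \cite{Ga} and Schr\"odinger \cite{Ke,TVZ} equations. Mukherjee and Varadhan \cite{MV} used collections of profiles to compactify probability measures modulo translations. To our knowledge, the equivalence between nonlinear profile decompositions and approximation by neural networks is new, even for ordinary CNNs.

\subsection{Paper Organization and Our Contributions}

In Section \ref{sec:equiv}, we define profile decompositions and decoupling maps. In Section \ref{sec:nn}, we define the networks and state a conversion theorem on bounded sets. Its main assertion is that every decoupling map is approximately an integral of translates of one local map. In Section \ref{sec:uat}, we obtain the characterization above (Theorem \ref{thm:main}). We then determine which subgroups suffice for weight sharing, treat invariant networks with global pooling, and apply the results to evolution equations. Section \ref{sec:concl} concludes. The remaining proofs are in the appendices.

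\section{Group Equivariance and Decoupling}\label{sec:equiv}

\subsection{Preliminaries}

\textbf{Group action.}
Let $G$ be a second countable locally compact group with a left Haar measure $dg$. The measure of $A\subset G$ is denoted by $|A|$. We write $g_n\to\infty$ if $g_n$ eventually leaves every compact set. The input space $X$ is an infinite-dimensional separable real Hilbert space, and the output space $Y$ is a real Banach space. Complex spaces are regarded as real. The group acts on both spaces by linear isometries, with norm-continuous orbit maps. Throughout the paper we assume that the action on $X$ is \emph{mixing}:
\begin{itemize}
\item[(M)] $\ip{g_n\cdot x}{w}\to0$ for all $x,w\in X$ whenever $g_n\to\infty$.
\end{itemize}
No such condition is imposed on $Y$. We fix $R>0$ and put
\[
B:=\{x\in X:\|x\|\le R\},\qquad \|F\|_\infty:=\sup_{x\in B}\|F[x]\|_Y\quad\text{for }F:B\to Y .
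\]
A map $F$ is equivariant if $F[g\cdot x]=g\cdot F[x]$.

\textbf{Weak norms.}
Fix an orthonormal basis $e_1,e_2,\dots$ of $X$, and let $\Pi_m$ be the orthogonal projection onto the span of $e_1,\dots,e_m$. Define
\[
|x|_*:=\Big(\sum_{k\ge1}4^{-k}\ip{x}{e_k}^2\Big)^{1/2},\qquad
\|x\|_G:=\sup_{g\in G}|g^{-1}\cdot x|_* .
\]
Then $|x|_*\le\|x\|_G\le\|x\|$ and $|x-\Pi_mx|_*\le2^{-m}\|x\|$. On bounded sets $|\cdot|_*$ induces the weak topology, in which $B$ is compact. A bounded sequence satisfies $\|x_n\|_G\to0$ if and only if $g_n^{-1}\cdot x_n\wto0$ for every sequence $(g_n)$. Equivalently, the response $\ip{x_n}{g\cdot w}$ of each filter $w\in X$ tends to zero uniformly in $g$.

\subsection{Decoupling Maps}

\begin{df}[Profile Decomposition]
A profile decomposition of a sequence $(x_n)$ in $B$ consists of $J^*\in\{0,1,\dots,\infty\}$ and, for each integer $1\le j\le J^*$, a nonzero profile $\psi^j\in X$ and a sequence $(g_n^j)_n$ in $G$, such that
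\begin{itemize}
\item[(D1)] $(g_n^j)^{-1}g_n^k\to\infty$ for $j\ne k$;
\item[(D2)] $(g_n^j)^{-1}\cdot x_n\wto\psi^j$ for every $j$;
\item[(D3)] the remainders $r_n^J:=x_n-\sum_{j\le J}g_n^j\cdot\psi^j$ satisfy $\lim_{J\to J^*}\limsup_n\|r_n^J\|_G=0$.
\end{itemize}
When $J^*$ is finite, the limit $J\to J^*$ means the value at $J=J^*$.
\end{df}

\begin{lem}[Existence of Profiles, \cite{ST}]\label{lem:profile}
Every sequence in $B$ has a subsequence with a profile decomposition. Every profile decomposition satisfies $\sum_j\|\psi^j\|^2\le R^2$ and $\limsup_n\|r_n^J\|\le R$.
\end{lem}

The next definition takes the conclusion of a nonlinear profile decomposition, as in \cite{BG}, as a property of a general map.

\begin{df}[Decoupling Map]
A map $F:B\to Y$ is decoupling for $G$ if every profile decomposition of every sequence in $B$ satisfies
\begin{equation}\label{eq:dec}
\lim_{J\to J^*}\limsup_{n\to\infty}\Big\|F[x_n]-\sum_{j\le J}g_n^j\cdot F[\psi^j]\Big\|_Y=0 .
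\end{equation}
\end{df}

No rate of convergence and no uniformity over sequences is required in \eqref{eq:dec}.

\begin{prp}\label{prp:basic}
A decoupling map $F$ is equivariant, norm-continuous and bounded, and $F[x]\to0$ as $\|x\|_G\to0$ in $B$. A uniform limit of decoupling maps is decoupling.
\end{prp}

Lemma \ref{lem:profile} and Proposition \ref{prp:basic} are proved in Appendix \ref{app:dec}.

\section{Fully-connected and Group Convolutional Neural Networks}\label{sec:nn}

We use the activation function $\rho(t)=\max(t,0)$.

\subsection{Fully-connected Neural Networks}

\begin{df}[Local Generator]
For $\delta>0$, let $\cG_\delta(Y)$ be the space of maps $f:B\to Y$ that are continuous from the weak topology to the norm topology and vanish on $\{x\in B:|x|_*\le\delta\}$. A member of some $\cG_\delta(Y)$ is called a local generator.
\end{df}

An example is a two-layer FNN with positive thresholds,
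\begin{equation}\label{eq:fnn}
\phi[x]=\sum_{i=1}^N\rho(\ip{x}{w_i}-b_i)\,v_i,\qquad w_i\in X,\quad v_i\in Y,\quad b_i>0 .
\end{equation}
Generators will be integrated over a group of infinite measure, so a small uniform error is not sufficient. We also need to control where the error is nonzero.

\begin{thm}[Support-preserving Approximation by FNNs]\label{thm:fnn}
For every $\delta>0$, the FNNs \eqref{eq:fnn} that belong to $\cG_\delta(Y)$ are uniformly dense in $\cG_\delta(Y)$.
\end{thm}

The proof, in Appendix \ref{app:fnn}, combines the duality argument of \cite{Cy} with Helgason's support theorem for the Radon transform.

\subsection{Group Convolutional Neural Networks}

For a local generator $f$, define
\begin{equation}\label{eq:P}
\cP f[x]:=\int_G g\cdot f[g^{-1}\cdot x]\,dg .
\end{equation}
The integrand is continuous, and it has compact support by (M). Left invariance of $dg$ shows that $\cP f$ is equivariant.

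\begin{df}[Group Convolutional Neural Networks]
A two-layer $G$-CNN is a map
\begin{equation}\label{eq:cnn}
\Phi[x]=\sum_{i=1}^N\int_G\rho(\ip{x}{g\cdot w_i}-b_i)\;g\cdot v_i\,dg,\qquad w_i\in X,\quad v_i\in Y,\quad b_i>0 .
\end{equation}
More generally, a $G$-CNN with $L\ge2$ layers has hidden features $z^\ell:G\to\R^{N_\ell}$, $1\le\ell<L$, and is given by
\begin{gather*}
z^1_i(g)=\rho(\ip{x}{g\cdot w_i}-b^1_i),\qquad
z^\ell_i(g)=\rho\Big(\sum_k\int_Gz^{\ell-1}_k(gh)\,d\kappa^\ell_{ik}(h)-b^\ell_i\Big),\\
\Phi[x]=\sum_i\int_Gz^{L-1}_i(g)\;g\cdot v_i\,dg .
\end{gather*}
Here the $\kappa^\ell_{ik}$ are finite signed Borel measures on $G$. We require the arguments of $\rho$ in the last hidden layer to be negative when $x=0$.
\end{df}

For translations of $L^2(\R^d)$, formula \eqref{eq:cnn} is the ordinary CNN $\sum_iv_i*\rho(\check w_i*x-b_i)$, where $\check w(s)=w(-s)$. The condition on the thresholds says that the network is inactive where there is no signal.

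The network \eqref{eq:cnn} equals $\cP\phi$ for the FNN \eqref{eq:fnn}. A deeper $G$-CNN is also of the form $\cP f$. Indeed, induction and dominated convergence give $z^\ell_i(g)=\rho(a^\ell_i[g^{-1}\cdot x])$ with $a^\ell_i$ weakly continuous on $B$. Since $a_i^{L-1}[0]<0$, the map $f=\sum_i\rho(a_i^{L-1})v_i$ is a local generator.

\subsection{Conversion Theorem}

\begin{thm}[Conversion Theorem on Bounded Sets]\label{thm:conv}
\leavevmode
\begin{enumerate}
\item[(i)] For each $\delta>0$ there is $V_\delta<\infty$ such that, for every $f\in\cG_\delta(Y)$, the map $\cP f$ is decoupling and $\|\cP f\|_\infty\le V_\delta\|f\|_\infty$.
\item[(ii)] For every decoupling map $F:B\to Y$ and every $\epsilon>0$, there are $\delta>0$ and $f\in\cG_\delta(Y)$ with $\|F-\cP f\|_\infty\le\epsilon$.
\end{enumerate}
In the situation of (ii), each FNN $\phi\in\cG_\delta(Y)$ of the form \eqref{eq:fnn} therefore gives a two-layer $G$-CNN $\Phi=\cP\phi$ with
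\begin{equation}\label{eq:conv}
\|F-\Phi\|_\infty\le V_\delta\|f-\phi\|_\infty+\epsilon .
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:conv}. The main difficulty in (ii) is that no single distance separates patterns that interact from patterns that do not. For any window size, some input in $B$ has two patterns at about that distance. We construct generators with growing windows and show that each profile decomposition is handled correctly by all but finitely many of them. A finite convex combination of these generators then works on the whole ball.

\textbf{Applicable Cases.}
The group need not be amenable or unimodular, and its action on the underlying index set need not be proper. Condition (M) holds in the following cases.
\begin{itemize}
\item \textbf{Translation and Euclidean Groups}, acting on the Sobolev spaces $H^\sigma(\R^d)$.
\item \textbf{Translations and Scalings}, acting on $\dot H^\sigma(\R^d)$, $|\sigma|<d/2$, by $x\mapsto\lambda^{\sigma-d/2}x((\cdot-y)/\lambda)$.
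\item \textbf{General Linear and Affine Groups}, acting on $L^2(\R^d)$ with the factor $|\det|^{-1/2}$. This case and the previous one have no invariant measure on the index set, and are excluded in \cite{KS}.
\item \textbf{Lorentz Group} $\mathrm{SO}^+(d,1)$, $d\ge2$, acting without nonzero fixed vectors, by the Howe--Moore theorem \cite{HM}.
\item \textbf{Any Group} $G$ as above, acting on $L^2(G)$ by left translation.
\end{itemize}

\textbf{Inapplicable Cases.}
Signals of infinite energy, such as stationary random fields, are outside our setting. The output norm also matters. For translations, the embedding $H^1(\R^3)\to L^4(\R^3)$ is decoupling by Lions' vanishing lemma \cite{Li}. The embedding into $L^2(\R^3)$ is not, because a thinly spread function can have unit $L^2$ norm.

\textbf{Remarks on the Conditions.}
Condition (M) is necessary for all the integrals \eqref{eq:cnn} to converge absolutely. If it fails, then $\ip{x}{g_n\cdot w}\ge3b>0$ for some $x\in B$, $w\in X$ and $g_n\to\infty$. Hence $\ip{x}{g\cdot w}\ge2b$ on $\bigcup_ng_nU$ for a neighborhood $U$ of the identity, and this set has infinite measure.

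Some condition beyond equivariance and Lipschitz continuity is unavoidable on $B$, for any separable class of models. Take $G=\Z$, $X=Y=\ell^2(\Z)$ and $R=1$. For $A\subset\{1,2,\dots\}$, put
\[
F_A[x](t)=\sum_{a\in A}\rho(x(t)-\tfrac12)\,\rho(x(t+a)-\tfrac12).
\]
These maps are equivariant. They are Lipschitz on $B$, since at most three coordinates of an input exceed $\frac12$. Testing on inputs equal to $1/\sqrt2$ at $0$ and at $a$ shows that any two of these uncountably many maps are at distance more than $1/25$.

\section{Universal Approximation Theorems on Bounded Sets}\label{sec:uat}

\subsection{Universal Approximation Theorem for Equivariant Maps}

\begin{thm}[Universal Approximation on Bounded Sets by CNNs]\label{thm:main}
For a map $F:B\to Y$, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is decoupling for $G$.
\item[(b)] For every $\epsilon>0$ there is a two-layer $G$-CNN $\Phi$ with $\|F-\Phi\|_\infty<\epsilon$.
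\item[(c)] For every $\epsilon>0$ there is a $G$-CNN $\Phi$, of any depth, with $\|F-\Phi\|_\infty<\epsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{thm:fnn} and \eqref{eq:conv} show that (a) implies (b), and (b) trivially implies (c). Every $G$-CNN is decoupling by Theorem \ref{thm:conv}(i), so (c) implies (a) by Proposition \ref{prp:basic}.
\end{proof}

We next determine how much weight sharing is needed. A closed subgroup $H\le G$ inherits (M), so $H$-CNNs are defined.

\begin{thm}[Necessity of Weight Sharing]\label{thm:sub}
Let $F$ be decoupling for $G$, and let $H\le G$ be a closed subgroup.
\begin{enumerate}
\item[(i)] If $G/H$ is compact, then $F$ is a uniform limit of two-layer $H$-CNNs.
\item[(ii)] If $G/H$ is not compact, then $\|F-\Phi\|_\infty\ge\|F\|_\infty$ for every $H$-CNN $\Phi$. Moreover, $\|F-\Psi\|_\infty\ge\frac12\|F\|_\infty$ for every map of the form
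\[
\Psi[x]=D\big[(h\mapsto\ip{x}{h\cdot w_i})_{i\le N}\big],
\]
where $w_i\in X$ and $D:\mathcal C_b(H)^N\to Y$ is continuous at $0$ for the supremum norm.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:uat}. With $H$ trivial, part (ii) covers all models that decode finitely many bounded linear measurements continuously. With $H=\Z^d\le\R^d$, part (i) shows that strided CNNs suffice. The integral \eqref{eq:cnn} is then a sum, and Lemma \ref{lem:active} bounds its number of nonzero terms independently of the input.

\textbf{Distribution-free Learning.}
Under a small change of $(w_i,b_i,v_i)$, the FNN \eqref{eq:fnn} stays in a fixed space $\cG_\delta(Y)$. By Theorem \ref{thm:conv}(i), the CNN \eqref{eq:cnn} thus depends continuously on its parameters in $\|\cdot\|_\infty$. Its filters may therefore be taken from any dense subsets of $X$ and $Y$. If $Y$ is separable, we obtain a sequence $\Phi_1,\Phi_2,\dots$ that is dense among the decoupling maps.

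Let $F$ be decoupling and let $\|F-\Phi_{k_0}\|_\infty\le\epsilon$. Given $n$ independent samples $(x,F[x])$, select the first $\Phi_k$ that fits all of them within $\epsilon$. Then $k\le k_0$. By a union bound, with confidence $1-\gamma$, the selected network has error larger than $\epsilon$ with probability at most $n^{-1}\log(k_0/\gamma)$. This bound is the same for every input distribution on $B$.

\subsection{Universal Approximation Theorem for Invariant Maps}

When $G$ acts trivially on $Y=\R^m$, the last layer of \eqref{eq:cnn} is sum pooling, and Theorem \ref{thm:main} applies as stated. Invariant architectures usually apply a further FNN after pooling. This enlarges the class of limits, which can again be described exactly. We say that two profile decompositions \emph{have the same profiles} if every $G$-orbit contains equally many profiles of each, counted with multiplicity.

\begin{thm}[Universal Approximation for Invariant Maps]\label{thm:inv}
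For a function $F:B\to\R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $F[x_n]-F[x_n']\to0$ whenever $(x_n)$ and $(x_n')$ have profile decompositions with the same profiles.
\item[(b)] $F$ is a uniform limit of maps $\phi\circ\Phi$, where $\Phi:B\to\R^m$ is a two-layer $G$-CNN for the trivial action on $\R^m$, the map $\phi:\R^m\to\R$ is an ordinary two-layer ReLU network, and $m$ is arbitrary.
\end{enumerate}
\end{thm}

The proof, in Appendix \ref{app:uat}, uses a compactification analogous to that of \cite{MV}.

\subsection{Universal Approximation Theorem for Solution Operators}

We consider evolution equations in Duhamel form,
\begin{equation}\label{eq:pde}
u=\Lambda x+KQ(u).
\end{equation}
Here $\Lambda$ solves the linear equation and $Q:\R^m\to\R^{m'}$ is applied pointwise. Let $I\subset\R$ be a time interval, let $2\le q_1,q_2<\infty$ and $1<p\le\min(q_1,q_2)$, and put
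\[
Y=L^{q_1}(I;L^{q_2}(\R^d;\R^m)),\qquad Z=L^{q_1/p}(I;L^{q_2/p}(\R^d;\R^{m'})).
\]
We assume the following conditions.
\begin{itemize}
\item[(E1)] $Q(0)=0$ and $|Q(u)-Q(v)|\le C_Q(|u|+|v|)^{p-1}|u-v|$. The maps $\Lambda:X\to Y$ and $K:Z\to Y$ are bounded and linear. If $f$ vanishes before a given time, then so does $Kf$.
\item[(E2)] $\Lambda$ and $K\circ Q$ are equivariant. For $u,v\in Y$, we have $\|\min(|g_n\cdot u|,|h_n\cdot v|)\|_Y\to0$ whenever $g_n^{-1}h_n\to\infty$.
\item[(E3)] $\|\Lambda x_n\|_Y\to0$ for every bounded sequence with $\|x_n\|_G\to0$.
\end{itemize}

\begin{thm}[Universal Approximation for Solution Operators]\label{thm:pde}
Under (E1)--(E3), the following are equivalent.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:pde} has a solution $u\in Y$ for every $x\in B$.
\item[(b)] There are two-layer $G$-CNNs $\Phi_k$ with $\sup_k\|\Phi_k\|_\infty<\infty$ and $\|\Phi_k-\Lambda-KQ(\Phi_k)\|_\infty\to0$.
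\end{enumerate}
In this case the solution $F[x]$ is unique, $F$ is decoupling, and every sequence as in (b) converges to $F$ uniformly on $B$. If $K_+:Z\to X$ is bounded and linear and $K_+\circ Q$ is equivariant, then $x\mapsto K_+Q(F[x])$ is also a uniform limit of two-layer $G$-CNNs, in the norm of $X$.
\end{thm}

\begin{cor}\label{cor:pde}
Each of the following maps is a uniform limit on $B$ of two-layer $G$-CNNs.
\begin{enumerate}
\item \textbf{Schr\"odinger Equation, Finite Time.} The map from initial data in $H^\sigma(\R^d)$, $\sigma>0$, to the solution of $i\partial_tu+\Delta u=|u|^{4/d}u$ in $L^{2+4/d}([0,1]\times\R^d)$. Here $G=\R^d$ and $R$ is arbitrary.
\item \textbf{Schr\"odinger Equation, All Time.} The map from the incoming state in $L^2(\R^d)$ at $t=-\infty$ to the solution of the same equation in $L^{2+4/d}(\R\times\R^d)$. Here $G$ is generated by space-time translations, scalings, phase rotations and Galilean boosts, and $R$ is arbitrary.
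\item \textbf{Wave Equation.} The map from the incoming state in $\dot H^1(\R^3)\times L^2(\R^3)$ to the solution of $\partial_t^2u-\Delta u+u^5=0$ in $L^5(\R;L^{10}(\R^3))$. Here $G$ is generated by space-time translations and scalings, and $R$ is arbitrary.
\item \textbf{Navier--Stokes Equations.} The map from divergence-free initial data in $\dot H^{1/2}(\R^3)$ to the unforced mild solution in $L^5((0,\infty)\times\R^3)$. Here $G$ is generated by spatial translations and scalings, and $R$ is any radius for which all data in $B$ have such a solution. Small radii have this property.
\end{enumerate}
In cases 2 and 3, let $S$ be the scattering operator, which sends the incoming state to the outgoing state. For all $R,\epsilon>0$ there is a two-layer $G$-CNN $\Phi:B\to X$ with
\[
\sup_{\|x\|\le R}\|S[x]-x-\Phi[x]\|_X<\epsilon .
\]
\end{cor}

The proofs are in Appendix \ref{app:pde}. That these equations decouple is known in essence \cite{BG,Ga,Ke,TVZ}. We include the perturbation argument to obtain the exact form \eqref{eq:dec}.

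Theorem \ref{thm:sub} shows which symmetries are needed in these examples. For the Navier--Stokes equations, translations and dyadic scalings suffice, whereas translations alone do no better than the zero map. In case 2 the Galilean boosts cannot be omitted. In case 1 the condition $\sigma>0$ is sharp. Indeed, for $0\ne\psi\in L^2$ the data $x_n=n^{d/2}\psi(n\,\cdot)$ satisfy $\|x_n\|_{\R^d}\to0$, while the norms of the solutions stay away from zero by scaling.

\section{Conclusion}\label{sec:concl}

We have characterized the uniform limits of group CNNs on a Hilbert ball. They are the maps that respect profile decompositions, and depth beyond two layers does not enlarge this class. A nonlinear profile decomposition for an equation thus yields an approximation theorem for its solution operator. Its symmetry group also determines, up to a compact quotient, the subgroup over which weights must be shared.

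Three questions remain open. First, our results give no bound on the number of channels. Such a bound requires a rate in \eqref{eq:dec}, and depth may matter there. Second, the inputs are Hilbertian. We use this, among other places, to keep partial sums of profiles inside the ball. Third, Theorem \ref{thm:sub}(ii) concerns filters that are bounded functionals on $X$. Architectures with singular filters, such as Fourier multipliers that do not decay, need a separate analysis.

\appendix

\section{Properties of Decoupling Maps and FNNs}

\subsection{Profiles and Decoupling Maps}\label{app:dec}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
We recall the standard argument. If (D1) and (D2) hold for the indices $j\le J$, then (M) gives
\[
(g_n^j)^{-1}\cdot r_n^J\wto0\quad(j\le J),\qquad
\|r_n^J\|^2=\|x_n\|^2-\sum_{j\le J}\|\psi^j\|^2+o(1).
\]
This proves the two bounds.

Suppose that $J\ge0$ profiles have been chosen. Pass to a subsequence along which $\|r_n^J\|_G$ has a limit $a_J$, and stop if $a_J=0$. Otherwise choose $g_n^{J+1}$ with $|(g_n^{J+1})^{-1}\cdot r_n^J|_*\to a_J$. Along a further subsequence, $(g_n^{J+1})^{-1}\cdot r_n^J$ converges weakly to some $\psi^{J+1}$, and $|\psi^{J+1}|_*=a_J$.

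Let $j\le J$. If $h_n=(g_n^j)^{-1}g_n^{J+1}$ converged along a subsequence, then along it
\[
\ip{(g_n^{J+1})^{-1}\cdot r_n^J}{w}=\ip{(g_n^j)^{-1}\cdot r_n^J}{h_n\cdot w}\to0\qquad(w\in X),
\]
contradicting $\psi^{J+1}\ne0$. Thus (D1) holds for the new index, and (D2) follows from (M). If the process never stops, take a diagonal subsequence. Then (D3) holds because $a_J\le\|\psi^{J+1}\|\to0$.
\end{proof}

\begin{lem}[Partial Sums]\label{lem:partial}
Fix a profile decomposition of a sequence in $B$, and a finite set $A$ of its indices. There is a sequence $(x_n^A)$ in $B$ that has the profile decomposition $(\psi^j,g_n^j)_{j\in A}$ and satisfies
\[
\limsup_n\|x_n^A\|_G\le\max_{j\in A}\|\psi^j\|_G ,
\]
where the maximum over the empty set is $0$.
\end{lem}

\begin{proof}
Let $y_n=\sum_{j\in A}g_n^j\cdot\psi^j$. By (M) and Lemma \ref{lem:profile}, $\|y_n\|^2\to\sum_{j\in A}\|\psi^j\|^2\le R^2$. Put $x_n^A=Ry_n/\max(R,\|y_n\|)$. Then $x_n^A\in B$ and $\|x_n^A-y_n\|\to0$, which gives the decomposition.

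Given $\eta>0$, use (M) to choose a compact set $C$ such that $|g^{-1}\cdot\psi^j|_*\le\eta$ for $g\notin C$ and $j\in A$. By (D1), the sets $g_n^jC$, $j\in A$, are disjoint for large $n$. Hence $\|y_n\|_G\le\max_{j\in A}\|\psi^j\|_G+\eta\cdot\#A$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:basic}]
The case $J^*=0$ of \eqref{eq:dec} says that $F[x_n]\to0$ when $\|x_n\|_G\to0$. In particular, $F[0]=0$ and $F$ is continuous at $0$. A sequence converging in norm to $g\cdot x\ne0$ has the single profile $x$ with $g_n^1=g$, so its images converge to $g\cdot F[x]$. This gives equivariance and continuity. If $\|F[x_n]\|\to\infty$, then a subsequence with a profile decomposition contradicts \eqref{eq:dec}. Thus $F$ is bounded.

Now let $F$ be a uniform limit of decoupling maps $F_k$, and fix a profile decomposition of $(x_n)$. Write $y_n^J$ for $x_n^A$ with $A=\{1,\dots,J\}$. For fixed $J$ and every $k$,
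\[
\limsup_n\Big\|F[y_n^J]-\sum_{j\le J}g_n^j\cdot F[\psi^j]\Big\|\le(J+1)\|F-F_k\|_\infty ,
\]
so the left side is zero. Consequently,
\begin{align*}
\limsup_n\Big\|F[x_n]-\sum_{j\le J}g_n^j\cdot F[\psi^j]\Big\|
&=\limsup_n\|F[x_n]-F[y_n^J]\|\\
&\le2\|F-F_k\|_\infty+\limsup_n\|F_k[x_n]-F_k[y_n^J]\| .
\end{align*}
The last term tends to zero as $J\to J^*$, because $F_k$ is decoupling. Letting $k\to\infty$ proves \eqref{eq:dec} for $F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fnn}}\label{app:fnn}

We use the following form of Helgason's support theorem \cite[Chapter I]{He}. If a compactly supported continuous function on $\R^m$, $m\ge2$, has integral zero over every hyperplane at distance more than $a$ from the origin, then it vanishes on $\{|z|>a\}$.

Let $f\in\cG_\delta(Y)$ and $\epsilon>0$. We first reduce to $Y=\R$. The set $f(B)$ is compact. Cover it by open balls of radius $\epsilon$ with centers $v_0=0,v_1,\dots,v_l$, where $\|v_i\|\ge\epsilon$ for $i\ge1$. Let $\beta_0,\dots,\beta_l$ be a subordinate continuous partition of unity on $f(B)$. For $i\ge1$ we have $\beta_i(0)=0$, so $\beta_i\circ f\in\cG_\delta(\R)$. Since $\|f-\sum_{i\ge1}(\beta_i\circ f)v_i\|_\infty\le\epsilon$, it suffices to treat scalar $f$.

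A scalar $f$ is uniformly continuous for $|\cdot|_*$, so $f\circ\Pi_m\to f$ uniformly. Fix $m\ge2$ and put $Wx=(2^{-k}\ip{x}{e_k})_{k\le m}\in\R^m$. Then $|Wx|=|\Pi_mx|_*\le|x|_*$. We can write $f\circ\Pi_m=c\circ W$, where $c$ is continuous on the ellipsoid $W(B)$ and vanishes where $|z|\le\delta$. The functions
\begin{equation}\label{eq:ridge}
z\mapsto\rho(\theta\cdot z-b),\qquad|\theta|=1,\quad b\ge\delta,
\end{equation}
composed with $W$, are neurons in $\cG_\delta(\R)$. It remains to show that $c$ lies in their closed span in $\mathcal C(W(B))$.

Let $\mu$ be a finite signed measure on $W(B)$ that annihilates \eqref{eq:ridge}. Let $\mu_\theta$ be its image under $z\mapsto\theta\cdot z$. The second distributional derivative of $b\mapsto\int\rho(t-b)\,d\mu_\theta(t)$ is $\mu_\theta$. Hence $\mu_\theta$ vanishes on $(\delta,\infty)$ for every unit vector $\theta$. The convolution of $\mu$ with a mollifier supported in $\{|z|\le\eta\}$ therefore has integral zero over all hyperplanes at distance more than $\delta+\eta$ from the origin. By the support theorem, it vanishes on $\{|z|>\delta+\eta\}$. Letting $\eta\to0$ shows that $\mu$ is supported in $\{|z|\le\delta\}$, so $\int c\,d\mu=0$. The Hahn--Banach theorem completes the proof. \qed

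\section{Proof of Conversion Theorem}\label{app:conv}

\subsection{Proof of Part (i)}

\begin{lem}[Bounded Activity]\label{lem:active}
For each $\delta>0$ there is $V_\delta<\infty$ such that the set $\{g\in G:|g^{-1}\cdot x|_*>\delta\}$ has measure at most $V_\delta$ for every $x\in B$.
\end{lem}

\begin{proof}
Put $\beta=\delta/2$ and choose $m$ with $2^{-m}R\le\beta$. If $|g^{-1}\cdot x|_*>\delta$, then $\ip{x}{g\cdot w}>\beta$ for one of the vectors $w=\pm e_1,\dots,\pm e_m$. It suffices to bound the measure of $A=\{g:\ip{x}{g\cdot w}>\beta\}$ for a fixed unit vector $w$.

By (M), there is a compact symmetric set $C\ni1$ outside which $|\ip{g\cdot w}{w}|\le\beta^2/(2R^2)$. Suppose that $g_1,\dots,g_l\in A$ and $g_i^{-1}g_k\notin C$ for $i\ne k$. Then
\[
l^2\beta^2\le R^2\Big\|\sum_ig_i\cdot w\Big\|^2\le R^2l+\tfrac12l^2\beta^2 ,
\]
so $l\le2R^2/\beta^2$. For a maximal such family, the sets $g_iC$ cover $A$. Thus $|A|\le2R^2\beta^{-2}|C|$, independently of $x$.
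\end{proof}

The bound $\|\cP f\|_\infty\le V_\delta\|f\|_\infty$ follows. The next lemma shows that $\cP f$ is decoupling. We will use the fact that its condition on $J$ depends on $f$ only through $\delta$.

\begin{lem}\label{lem:split}
Fix a profile decomposition of $(x_n)$, and let $J$ satisfy $\limsup_n\|r_n^J\|_G<\delta/2$. Then, for every $f\in\cG_\delta(Y)$,
\[
\Big\|\cP f[x_n]-\sum_{j\le J}g_n^j\cdot\cP f[\psi^j]\Big\|\to0 .
\]
\end{lem}

\begin{proof}
Choose a compact set $C$ such that $|g^{-1}\cdot\psi^j|_*\le\delta/(2J+2)$ for $g\notin C$ and $j\le J$. For large $n$ the sets $g_n^jC$, $j\le J$, are disjoint, and $|g^{-1}\cdot x_n|_*\le\delta$ outside their union. By left invariance,
\[
\cP f[x_n]=\sum_{j\le J}g_n^j\cdot\int_Ch\cdot f[h^{-1}(g_n^j)^{-1}\cdot x_n]\,dh .
\]
By (D2), weak-to-norm continuity of $f$ and dominated convergence, the $j$-th integral converges in norm to $\int_Ch\cdot f[h^{-1}\cdot\psi^j]\,dh=\cP f[\psi^j]$.
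\end{proof}

\subsection{Proof of Part (ii)}

Let $F$ be decoupling. We construct $f$ with $\|F-\cP f\|_\infty\le3\epsilon$. By Proposition \ref{prp:basic}, we can choose $\delta>0$ such that
\begin{equation}\label{eq:small}
\|F[x]\|\le\epsilon\qquad\text{whenever }x\in B\text{ and }\|x\|_G\le4\delta .
\end{equation}

\textbf{Step 1: Weights.}
For $x\in B$, put
\[
\chi(x)=\rho(|x|_*-\delta),\qquad m(x)=\int_G\chi(h^{-1}\cdot x)\,dh .
\]
Then $0\le\chi\le R$. The function $m$ is finite by Lemma \ref{lem:active}, and it is $G$-invariant.

For $y\in B$ we have $|u^{-1}\cdot y-y|_*^2\le R^2\sum_k4^{-k}\|u\cdot e_k-e_k\|^2$. Hence there is a compact neighborhood $U$ of the identity such that $|u^{-1}\cdot y-y|_*\le\delta$ for all $u\in U$ and $y\in B$. Put $\eta=\delta|U|>0$. If $|g^{-1}\cdot x|_*>3\delta$ for some $g$, then $\chi(h^{-1}\cdot x)\ge\delta$ for $h\in gU$, and so $m(x)\ge\eta$. Therefore the function $\alpha:=m/\max(m,\eta)$ satisfies
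\begin{equation}\label{eq:alpha}
0\le\alpha\le1,\qquad\alpha(x)=1\quad\text{if }\|x\|_G>3\delta .
\end{equation}

\textbf{Step 2: Generators with growing windows.}
Let $C_1\subset C_2\subset\cdots$ be compact sets with union $G$, and define\footnote{The scalar factor in $f_k$ is a localized analogue of a weighted frame in the sense of \cite{DLS}.}
\[
m_k(x)=\int_{C_k}\chi(h^{-1}\cdot x)\,dh,\qquad
f_k[x]=\frac{\chi(x)}{\max(m_k(x),\eta)}\,F[\Pi_kx].
\]
The function $m_k$ is weakly continuous by dominated convergence. The map $F\circ\Pi_k$ is weak-to-norm continuous because $\Pi_k$ has finite rank. Thus $f_k\in\cG_\delta(Y)$, and
\begin{equation}\label{eq:bdd}
\|\cP f_k\|_\infty\le V_\delta R\,\eta^{-1}\|F\|_\infty\qquad\text{for all }k .
\end{equation}
For fixed $\psi\in B$ and $g\in G$, invariance of $m$ gives $m_k(g^{-1}\cdot\psi)\to m(\psi)$. Continuity and equivariance of $F$ give $g\cdot F[\Pi_k(g^{-1}\cdot\psi)]\to F[\psi]$. The integrand of $\cP f_k[\psi]$ is dominated by $\eta^{-1}\|F\|_\infty\chi(g^{-1}\cdot\psi)$, so
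\begin{equation}\label{eq:pointwise}
\cP f_k[\psi]\to\alpha(\psi)F[\psi]\qquad(k\to\infty).
\end{equation}

\textbf{Step 3: The error along a profile decomposition.}
We claim that every sequence $(x_n)$ with a profile decomposition satisfies
\begin{equation}\label{eq:key}
\limsup_{k\to\infty}\limsup_{n\to\infty}\|F[x_n]-\cP f_k[x_n]\|\le2\epsilon .
\end{equation}
Choose a finite $J\le J^*$ for which $\limsup_n\|r_n^J\|_G<\delta/2$ and the upper limit in \eqref{eq:dec} is at most $\epsilon$. Lemma \ref{lem:split} applies to every $f_k$ with this same $J$. Hence
\begin{align}
\limsup_n\|F[x_n]-\cP f_k[x_n]\|
\le\epsilon&+\limsup_n\Big\|\sum_{j\le J}(1-\alpha(\psi^j))\,g_n^j\cdot F[\psi^j]\Big\|\nonumber\\
&+\sum_{j\le J}\|\alpha(\psi^j)F[\psi^j]-\cP f_k[\psi^j]\| .\label{eq:three}
\end{align}
The last sum tends to zero as $k\to\infty$, by \eqref{eq:pointwise}.

The middle term must be bounded independently of $J$. By \eqref{eq:alpha}, its coefficients lie in $[0,1]$ and vanish outside $A_0=\{j\le J:\|\psi^j\|_G\le3\delta\}$. The coefficient vector is thus a convex combination of indicator vectors of subsets $A\subset A_0$. For each such $A$, apply \eqref{eq:dec} to the sequence $(x_n^A)$ of Lemma \ref{lem:partial}. Since $\|x_n^A\|_G\le4\delta$ for large $n$, \eqref{eq:small} gives
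\[
\limsup_n\Big\|\sum_{j\in A}g_n^j\cdot F[\psi^j]\Big\|=\limsup_n\|F[x_n^A]\|\le\epsilon .
\]
The middle term of \eqref{eq:three} is therefore at most $\epsilon$, and \eqref{eq:key} follows.

\textbf{Step 4: Averaging over windows.}
Put $d_k(x)=\|F[x]-\cP f_k[x]\|$. By \eqref{eq:bdd}, all these numbers lie in a common interval $[0,M]$. Let $\Omega$ be the closure of $\{(d_k(x))_k:x\in B\}$ in the compact metrizable space $[0,M]^{\mathbb N}$.

Each $\zeta\in\Omega$ is the coordinatewise limit of $(d_k(x_n))_k$ for some sequence $(x_n)$ in $B$. By Lemma \ref{lem:profile}, we may assume that this sequence has a profile decomposition. Then \eqref{eq:key} gives $\limsup_k\zeta_k\le2\epsilon$.

The continuous functions $\zeta\mapsto\rho(\zeta_k-2\epsilon)$ on $\Omega$ are thus uniformly bounded and tend to zero pointwise. By the Riesz representation theorem and dominated convergence, they tend to zero weakly in $\mathcal C(\Omega)$. By Mazur's lemma, some finite convex combination of them, with coefficients $\lambda_k$, is at most $\epsilon$ everywhere on $\Omega$. The map $f=\sum_k\lambda_kf_k$ belongs to $\cG_\delta(Y)$, and for every $x\in B$,
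\[
\|F[x]-\cP f[x]\|\le\sum_k\lambda_kd_k(x)\le2\epsilon+\sum_k\lambda_k\rho(d_k(x)-2\epsilon)\le3\epsilon .
\]
This proves (ii). Inequality \eqref{eq:conv} follows by applying (i) to $f-\phi$. \qed

\section{Proofs for Subgroups and Invariant Maps}\label{app:uat}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
(i) Write $G=HC$ with $C$ compact. Let $(r_n)$ be bounded with $\|r_n\|_H\to0$, and let $g_n=h_nc_n$ be any sequence in $G$. For $w\in X$,
\[
\ip{g_n^{-1}\cdot r_n}{w}=\ip{h_n^{-1}\cdot r_n}{c_n\cdot w}\to0,
\]
because $h_n^{-1}\cdot r_n\wto0$ and $C\cdot w$ is compact. Thus, on bounded sets, $\|r\|_G\to0$ as $\|r\|_H\to0$. Since $H$ is closed, a sequence tending to infinity in $H$ also does so in $G$. Together with the remainder bound of Lemma \ref{lem:profile}, this shows that each profile decomposition for $H$ is one for $G$. Hence $F$ is decoupling for $H$, and Theorem \ref{thm:main} applies.

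(ii) Take increasing compact sets $C_n$ whose interiors cover $G$, and choose $g_n\notin HC_n$. Then $h_n^{-1}g_n\to\infty$ for every sequence $(h_n)$ in $H$. By (M), $\|g_n\cdot x\|_H\to0$ for each $x\in B$. An $H$-CNN $\Phi$ is decoupling for $H$, so $\Phi[g_n\cdot x]\to0$. On the other hand, $\|F[g_n\cdot x]\|=\|F[x]\|$. This proves the first inequality.

Similarly, $\Psi[g_n\cdot x]\to D[0]$, so $\|F-\Psi\|_\infty\ge\|F\|_\infty-\|D[0]\|$. Evaluation at $0$ gives $\|F-\Psi\|_\infty\ge\|D[0]\|$. Adding these bounds proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
For a scalar local generator $f$, the function $\cP f$ is invariant. Along a profile decomposition, Lemma \ref{lem:split} gives
\begin{equation}\label{eq:pool}
\cP f[x_n]\to\sum_j\cP f[\psi^j].
\end{equation}
If $f\in\cG_\delta(\R)$, only the finitely many profiles with $\|\psi^j\|>\delta$ contribute. Hence each map $\phi\circ\Phi$ satisfies (a), and so does each uniform limit of such maps.

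Assume (a). Choose scalar local generators $f_1,f_2,\dots$ that include a dense subset of $\cG_{1/l}(\R)$ for each integer $l\ge1$. The map $\Theta=(\cP f_i)_i$ takes $B$ into a countable product of compact intervals. We claim that $F[x_n]-F[x_n']\to0$ whenever $\Theta[x_n]$ and $\Theta[x_n']$ converge to the same point.

By passing to subsequences, it suffices to prove this when both sequences have profile decompositions, with profiles $\psi^j$ and $\psi'^{\,j}$. By \eqref{eq:pool} and density,
\begin{equation}\label{eq:same}
\sum_j\cP f[\psi^j]=\sum_j\cP f[\psi'^{\,j}]
\end{equation}
for every scalar local generator $f$. These $f$ are exactly the compactly supported continuous functions on $B\setminus\{0\}$, which is locally compact in the weak topology. For $\psi\ne0$, let $\mu_\psi$ be the image of Haar measure under $g\mapsto g^{-1}\cdot\psi$. It is a nonzero Radon measure on $B\setminus\{0\}$, depends only on the orbit of $\psi$, and is concentrated on this orbit. Equation \eqref{eq:same} says that the Radon measures $\sum_j\mu_{\psi^j}$ and $\sum_j\mu_{\psi'^{\,j}}$ agree. Orbits are $\sigma$-compact, hence Borel, and restriction to each orbit shows that the multiplicities agree. Now (a) proves the claim.

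By the claim and compactness of the product, $F=\bar F\circ\Theta$ for a uniformly continuous function $\bar F$ on $\Theta(B)$. Extend $\bar F$ to the closure of $\Theta(B)$. By the Stone--Weierstrass theorem, $F$ is a uniform limit of polynomials in finitely many $\cP f_i$. Each $\cP f_i$ is a uniform limit of two-layer $G$-CNNs by Theorem \ref{thm:main}. Each polynomial is a locally uniform limit of two-layer ReLU networks \cite{Le}. This proves (b).
\end{proof}

\section{Proofs for Solution Operators}\label{app:pde}

\begin{lem}[Stability]\label{lem:stab}
Assume (E1). Solutions of \eqref{eq:pde} in $Y$ are unique. For each $A>0$ there are $\eta_A,M_A>0$ with the following property. If $x\in X$, $\|U\|_Y\le A$, and the residual $e=U-\Lambda x-KQ(U)$ satisfies $\|e\|_Y\le\eta_A$, then \eqref{eq:pde} has a solution $u$ with $\|u-U\|_Y\le M_A\|e\|_Y$.
\end{lem}

\begin{proof}
Put $Tu=\Lambda x+KQ(u)$, and choose $\kappa>0$ with $\|K\|C_Q(4\kappa)^{p-1}\le\frac14$. For a partition of $I$ into consecutive intervals $I_1,\dots,I_k$, let $\|u\|_i$ be the $Y$-norm of $u$ restricted to $I_i$, and put $\|u\|_\sharp=\max_i2^{-i}\|u\|_i$. Suppose that $\|u\|_i,\|v\|_i\le2\kappa$ for all $i$. H\"older's inequality and the causality in (E1) give
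\[
\|Tu-Tv\|_i\le\tfrac14\sum_{l\le i}\|u-v\|_l,\qquad\text{hence}\qquad\|Tu-Tv\|_\sharp\le\tfrac12\|u-v\|_\sharp .
\]
Any two solutions admit such a partition, which proves uniqueness.

For existence, take $k=\lfloor(A/\kappa)^{q_1}\rfloor+1$ intervals with $\|U\|_i\le\kappa$, and put $\eta_A=2^{-k}\kappa$. The contraction estimate holds on the ball $\{u:\|u-U\|_\sharp\le\|e\|_Y\}$. Since $\|TU-U\|_\sharp\le\frac12\|e\|_Y$, the map $T$ preserves this ball. Its fixed point satisfies $\|u-U\|_Y\le2^{k+1}\|e\|_Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pde}]
By Lemma \ref{lem:stab}, (b) implies (a), and any sequence as in (b) converges uniformly to the solution map.

Assume (a). We show that the solution map $F$ is decoupling. Fix a profile decomposition of $(x_n)$, and put
\[
u^j=F[\psi^j],\qquad u_n^j=g_n^j\cdot u^j,\qquad U_n^J=\sum_{j\le J}u_n^j .
\]
Lemma \ref{lem:stab} with $U=0$ gives $\|F[x]\|_Y\le M_1\|\Lambda\|\|x\|$ for small $x$. Hence $\sum_j\|u^j\|_Y^2<A^2$ for some finite $A$.

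Let $\omega_n^J=\sum_{j\ne k}\min(|u_n^j|,|u_n^k|)$, where $j,k\le J$. By (E2), $\|\omega_n^J\|_Y\to0$ for fixed $J$. Separating a summand of largest modulus at each point, we obtain
\[
|U_n^J|\le\Big(\sum_{j\le J}|u_n^j|^2\Big)^{1/2}+\omega_n^J,\qquad
\Big|Q(U_n^J)-\sum_{j\le J}Q(u_n^j)\Big|\le C_J\Big(\sum_{j\le J}|u_n^j|\Big)^{p-1}\omega_n^J .
\]
Apply the triangle inequality in $L^{q_1/2}(I;L^{q_2/2})$ to the sum of squares, and H\"older's inequality to the second estimate. For every fixed $J$, this gives
\begin{equation}\label{eq:approx}
\limsup_n\|U_n^J\|_Y<A,\qquad\Big\|Q(U_n^J)-\sum_{j\le J}Q(u_n^j)\Big\|_Z\to0 .
\end{equation}
By equivariance, $u_n^j$ solves \eqref{eq:pde} with datum $g_n^j\cdot\psi^j$. The residual of $U_n^J$ for the datum $x_n$ is therefore
\[
e_n^J=-\Lambda r_n^J+K\Big(\sum_{j\le J}Q(u_n^j)-Q(U_n^J)\Big).
\]
By (D3), (E3), Lemma \ref{lem:profile} and \eqref{eq:approx}, we have $\lim_{J\to J^*}\limsup_n\|e_n^J\|_Y=0$. Since $A$ does not depend on $J$, Lemma \ref{lem:stab} gives
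\begin{equation}\label{eq:npd}
\lim_{J\to J^*}\limsup_n\|F[x_n]-U_n^J\|_Y=0 .
\end{equation}
Thus $F$ is decoupling, and in particular bounded. Theorem \ref{thm:main} provides two-layer $G$-CNNs converging uniformly to $F$. They satisfy (b), since $Q:Y\to Z$ is Lipschitz on bounded sets.

The same Lipschitz property, with \eqref{eq:approx} and \eqref{eq:npd}, gives
\[
\lim_{J\to J^*}\limsup_n\Big\|Q(F[x_n])-\sum_{j\le J}Q(u_n^j)\Big\|_Z=0 .
\]
Applying $K_+$ shows that $K_+\circ Q\circ F$ is decoupling, and Theorem \ref{thm:main} applies again.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pde}]
In each case $\Lambda$ is the free evolution and $K$ is the Duhamel operator, with the time integral starting at $\inf I$. The remaining data are as follows.
\[
\begin{array}{c|c|c|l}
\text{Case}&Q(u)&Z&(g\cdot u)(t,s)\\\hline
1&|u|^{4/d}u&L^{(2d+4)/(d+4)}&u(t,s-y)\\[2pt]
2&|u|^{4/d}u&L^{(2d+4)/(d+4)}&\lambda^{-d/2}e^{i(\theta+s\cdot\xi-t|\xi|^2)}u\big(\frac{t-\tau}{\lambda^2},\frac{s-y-2t\xi}{\lambda}\big)\\[2pt]
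3&u^5&L^1L^2&\lambda^{-1/2}u\big(\frac{t-\tau}{\lambda},\frac{s-y}{\lambda}\big)\\[2pt]
4&u\otimes u&L^{5/2}&\lambda^{-1}u\big(\frac t{\lambda^2},\frac{s-y}{\lambda}\big)
\end{array}
\]
These are the standard symmetries of the equations. The isometric action on $X$ is determined by $\Lambda(g\cdot x)=g\cdot\Lambda x$.

\textbf{Condition (E1).}
In cases 1--3, the bounds for $\Lambda$ and $K$ are the Strichartz estimates. In case 4 we have $Kf(t)=-\int_0^te^{(t-t')\Delta}\mathbb P\operatorname{div}f(t')\,dt'$, with $\mathbb P$ the Leray projection, and $K:L^{5/2}\to L^5$ is bounded \cite{FJR}. The bound for $\Lambda$ follows from \eqref{eq:heat} below.

\textbf{Conditions (E2) and (M).}
To check the limit in (E2), we may take $g_n=1$ and $h_n\to\infty$. By density, we may take $u$ and $v$ bounded with compact support. Pass to a subsequence. If the scale $\lambda_n$ of $h_n$ tends to infinity, then $h_n\cdot v\to0$ uniformly. If $\lambda_n\to0$, the support of $h_n\cdot v$ has measure tending to zero. If $\lambda_n$ converges in $(0,\infty)$, then $|\tau_n|+|y_n|+|\xi_n|\to\infty$, and the intersection of the two supports has measure tending to zero. (When $|\xi_n|\to\infty$, it lies over a time interval of length $O(1/|\xi_n|)$.) In each case $\|\min(|u|,|h_n\cdot v|)\|_Y\to0$.

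It follows that $h_n\cdot\Lambda x\to0$ locally in measure. This sequence is bounded in the reflexive space $Y$, so it tends to zero weakly. Since $\Lambda$ is injective, its adjoint has dense range, and (M) follows.

\textbf{Condition (E3).}
Let $(x_n)$ be bounded with $\|x_n\|_G\to0$.

In case 1, let $P_a$ be the Fourier projection onto $\{|\xi|\le a\}$. The Strichartz estimate gives $\|\Lambda(1-P_a)x_n\|_Y\le Ca^{-\sigma}$. The real and imaginary parts of $(\Lambda P_ax_n)(t,s)$ are inner products of a translate of $x_n$ with vectors from a fixed compact subset of $X$. Hence $\Lambda P_ax_n\to0$ uniformly. This sequence is bounded in $L^2([0,1]\times\R^d)$, so it tends to zero in $Y$. Now let $a\to\infty$.

In case 2 we use the inverse Strichartz theorem \cite{MeV,CK,BV}; see also \cite[Section 4]{TVZ}. It states that if $(x_n)$ is bounded in $L^2$ and $\|e^{it\Delta}x_n\|_{L^{2+4/d}}\not\to0$, then $g_n^{-1}\cdot x_n$ has a nonzero weak limit along a subsequence, for suitable $g_n\in G$. This is (E3).

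In case 3 we use the following theorem of \cite{So}: a bounded sequence in $\dot H^1(\R^3)$ that tends weakly to zero under every sequence of translations and scalings tends to zero in $L^6$. Since $G$ contains the time translations, it applies to $(\Lambda x_n)(t_n)$ for any times $t_n$. Thus $\Lambda x_n\to0$ in $L^\infty L^6$. Interpolation with the Strichartz bound in $L^4L^{12}$ gives convergence in $L^5L^{10}$.

In case 4, put
\[
\beta(x):=\sup_{t>0}t^{1/2}\|e^{t\Delta}x\|_{L^\infty}=\sup_{g\in G}|(e^\Delta(g^{-1}\cdot x))(0)| .
\]
The linear map $x\mapsto(e^\Delta x)(0)$ is bounded on $\dot H^{1/2}$, so $\beta(x)\le C\|x\|$ and $\beta(x_n)\to0$. By Plancherel's theorem, $a(t)=t^{1/4}\|e^{t\Delta}x\|^2_{\dot H^{3/4}}$ satisfies $\sup_ta(t)+\int_0^\infty a(t)\,dt/t\le C\|x\|^2$. The embedding $\dot H^{3/4}\subset L^4$ now gives
\begin{equation}\label{eq:heat}
\|\Lambda x\|_{L^5}^5\le\beta(x)\int_0^\infty t^{-1/2}\|e^{t\Delta}x\|_{L^4}^4\,dt\le C\beta(x)\int_0^\infty a(t)^2\,\frac{dt}t\le C\beta(x)\|x\|^4 ,
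\end{equation}
which proves (E3).

\textbf{Existence of solutions.}
By Dodson's theorems \cite{Do}, each $L^2$ solution of the defocusing equation in cases 1 and 2 is global and belongs to $L^{2+4/d}(\R\times\R^d)$. Each incoming state is attained by such a solution \cite[Theorem 1.4]{TVZ}. In case 3, each incoming state of finite energy is attained by a global solution in $L^5L^{10}$ \cite{BG}. In case 4 existence is assumed, and Lemma \ref{lem:stab} with $U=0$ gives it for small $R$. Theorem \ref{thm:pde} therefore applies in all four cases.

Finally, in cases 2 and 3 we have $S[x]=x+K_+Q(F[x])$, where $\Lambda K_+f$ is the Duhamel integral of $f$ over the whole time axis. The map $K_+:Z\to X$ is bounded by the dual Strichartz estimate in case 2 and by the energy inequality in case 3, and $K_+\circ Q$ is equivariant. The last assertion of Theorem \ref{thm:pde} completes the proof.
\end{proof}

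\end{document}
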